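# Limits of Absolute-Coordinate Consensus on $SO(3)$, $SE(3)$ and Other Lie Groups for Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the consensus law in which the body velocity of each agent is a weighted sum of differences $f(g_j)-f(g_i)$, where $f$ is a chart on a Lie group. For the usual charts on $SO(3)$, the law is known to converge when the switching graph is uniformly strongly connected. We ask whether some chart makes it converge under uniform quasi-strong connectivity, which suffices in $\mathbb R^d$. On $SO(3)$ and $SE(3)$ the answer is no. For every analytic chart and every open set of initial states, consensus fails for some periodically switching network, whose size and weights depend on the chart and the set. This includes charts for which every linearization at consensus converges. For analytic charts whose Jacobian has distinct eigenvalues at some point, we answer the question on all simply connected Lie groups. A suitable chart exists if and only if the Lie algebra, modulo its radical, is a sum of copies of $\mathfrak{sl}(2,\mathbb R)$. Under uniform strong connectivity, every Lie group has a suitable chart.

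## 1 Introduction

This work concerns a simple way of synchronizing rigid bodies. Each agent announces a coordinate vector of its state, forms the linear consensus term, and uses the result as its body velocity.

Thunberg, Goncalves and Hu [1], extending [2], study this law for all representations of $SO(3)$ of the form $\gamma(\theta)u$, where $\theta$ is the rotation angle and $u$ the axis. They prove convergence on the whole region of injectivity when the graph is uniformly strongly connected. Their law based on relative rotations needs only uniform quasi-strong connectivity, as does the linear protocol in $\mathbb R^d$ [3,4]. The difference matters, since strong connectivity excludes every network with a leader. In the five-agent simulations of [1], the absolute law also converges on quasi-strongly connected graphs.

The representation is a free design choice in [1], which suggests a question. *Can the representation be chosen so that the absolute law converges under uniform quasi-strong connectivity?* We allow any analytic chart, and we require convergence only from some open set that does not depend on the network.

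We prove that no such chart exists on $SO(3)$. None exists on $SE(3)$ either, even if the rotational coordinates may depend on the position. The obstruction comes from the lack of subalgebras of codimension one, and it need not be visible in the linearization. For charts whose Jacobian has distinct eigenvalues somewhere, we classify the simply connected groups on which the answer is positive.

Earlier results for quasi-strongly connected graphs change the form of the law. One can invert the Jacobian of the chart [1,5], or use multiplicative errors [6]; see [7] for a survey. The effect of misaligned frames on linear consensus is studied in [8]. To our knowledge, the existence of a suitable chart has not been considered before.

Our proof examines the convex sets that the agents cannot leave. Their normals are left eigenvectors of the Jacobian, which is the condition of Chueh, Conley and Smoller [9] for invariant regions of diffusion systems. Flat level sets of a similar kind occur in Temple's conservation laws [10]. We enlarge a family of vector fields in the spirit of the Lie saturate of Jurdjevic and Kupka [11]. A related rigidity of Riemannian convex sets is due to Lytchak and Petrunin [12]. The new steps are to turn the curvature of these sets into periodic disagreement, and to force that curvature from the Lie bracket.

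Section 2 fixes notation and Section 3 states the problem. Section 4 treats $SO(3)$ and $SE(3)$, and Section 5 treats general Lie groups.

## 2 Preliminaries

### 2.1 Local representations and kinematics

Let $G$ be a connected Lie group of dimension $d$, with identity $I$ and Lie algebra $\mathfrak g$. Agent $i$ has state $g_i\in G$ and kinematics $\dot g_i=g_i\xi_i$. The body velocity $\xi_i\in\mathfrak g$ is the control.

A *local representation* is an analytic diffeomorphism $f$ from a connected open set $U\subset G$ onto an open subset of $\mathfrak g$. Its *Jacobian* at $y=f(g)$ is the invertible linear map
$$J(y)v=\tfrac{d}{dt}\big|_{t=0}f(g\exp(tv)).$$
The vector fields $y\mapsto J(y)v$ are the left-invariant fields written in the chart. With $\partial_u$ denoting the directional derivative, we therefore have
$$\partial_{Jv}(Jw)-\partial_{Jw}(Jv)=J[v,w]\qquad(v,w\in\mathfrak g).\tag{1}$$

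### 2.2 Rotations and Euclidean transformations

We identify $\mathfrak{so}(3)$ with $(\mathbb R^3,\times)$. Its proper subalgebras have dimension at most one. Elements of $SE(3)$ are pairs $(R,T)$, and the bracket of $\mathfrak{se}(3)$ is
$$[(\omega,x),(\omega',x')]=(\omega\times\omega',\ \omega\times x'-\omega'\times x).$$
Put $\operatorname{rot}(\omega,x)=\omega$ and $\mathfrak t=\ker(\operatorname{rot})$.

Every operator $\operatorname{ad}_l$ on $\mathfrak{se}(3)$ has purely imaginary spectrum. Also, $\mathfrak{se}(3)$ has no subalgebra of codimension one. Such a subalgebra would meet $\mathfrak{so}(3)$ in dimension at least two, and so contain it. It would also contain a nonzero translation, and hence all of $\mathfrak t$.

### 2.3 Connectivity

A *network* consists of a number $n$ of agents, constant weights $a_{ij}>0$, and piecewise constant neighbor sets $\mathcal N_i(t)$. Consecutive switches of each $\mathcal N_i$ are at least $\tau_D>0$ apart. If $j\in\mathcal N_i(t)$, then $(i,j)$ is an edge, and we say that $i$ *listens to* $j$.

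A graph is *quasi-strongly connected* if some node can be reached from every node. A network is *uniformly (quasi-)strongly connected* if, for some $T^\sigma$, the union of its graphs over every interval of length $T^\sigma$ is (quasi-)strongly connected.

We use standard facts about the scalar protocol
$$\dot z_i=\sum_{j\in\mathcal N_i(t)}c_{ij}(t)(z_j-z_i),\tag{2}$$
where the $c_{ij}(t)$ lie between two positive constants; see [3,4]. Its transition matrices $\Phi(t,s)$ are stochastic. For suitable $\Delta,\delta>0$ and all $t-s\ge\Delta$, the following holds.

- Under uniform quasi-strong connectivity, some column of $\Phi(t,s)$ has all entries at least $\delta$. Consensus is therefore reached exponentially.
- Under uniform strong connectivity, all entries of $\Phi(t,s)$ are at least $\delta$.

## 3 Consensus and the absolute control law

The control law is
$$\xi_i=\sum_{j\in\mathcal N_i(t)}a_{ij}\big(f(g_j)-f(g_i)\big).\tag{3}$$
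The absolute kinematic laws of [1] correspond to $f(R)=\gamma(\theta)u$ on $SO(3)$, and to $f(g)=g-g^{-1}$ and $f(R,T)=(\gamma(\theta)u,T)$ on $SE(3)$. In the coordinates $y_i=f(g_i)$, the closed loop is
$$\dot y_i=J(y_i)\sum_{j\in\mathcal N_i(t)}a_{ij}(y_j-y_i).\tag{4}$$
A solution *reaches consensus* if it exists in $U^n$ for all $t\ge0$ and $g_i^{-1}g_j\to I$ for all $i,j$.

**Definition 1.** The representation $f$ is *synchronizing* if there is a nonempty open set $U_0\subset U$ such that, for every uniformly quasi-strongly connected network, every solution starting in $U_0^n$ reaches consensus.

As in the convergence results of [1], the set $U_0$ is the same for all networks.

## 4 Results for $SO(3)$ and $SE(3)$

**Theorem 2.** *No local representation of $SO(3)$ or $SE(3)$ is synchronizing. More precisely, let $f$ be such a representation and let $U_0\subset U$ be nonempty and open.*

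1. *There is a uniformly quasi-strongly connected network, with a periodic (possibly constant) graph, for which some solution starting in $U_0^n$ does not reach consensus.*
2. *Suppose $G=SO(3)$ and all eigenvalues of $J$ have positive real part at some point of $f(U_0)$. Then this solution can be chosen periodic and contained in $U_0^n$.*

We first dispose of Jacobians that cause linear instability.

**Lemma 3.** *On any Lie group, suppose $J(p)$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\le0$ at some $p\in f(U_0)$. Then the conclusion of Theorem 2(1) holds with four agents and a constant graph.*

*Proof.* Place a leader at $p$. Let three followers form a directed cycle and also listen to the leader, with unit weights. The linearization of the follower dynamics at $(p,p,p)$ has the eigenvalues $-(2-e^{\pm2\pi \mathrm i/3})\lambda$. Their real parts are $-\frac52\operatorname{Re}\lambda\mp\frac{\sqrt3}2\operatorname{Im}\lambda$, and one is positive because $\lambda\neq0$. By the center-stable manifold theorem [13, Theorem III.7], the initial states converging to an equilibrium with such an eigenvalue form a null set. ∎

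### 4.1 Invariant convex sets

In this subsection $\mathfrak g$ is arbitrary. A *positive frame of type $\mathfrak g$* is a smooth matrix field $J$ on an open subset of $\mathfrak g$ that satisfies (1) and has only eigenvalues with positive real part. A *cycle* of $J$ is a periodic solution of (4) that is not in consensus, for some periodic, uniformly quasi-strongly connected network.

A smooth distribution $D$ is *flat* if $\partial_ww'\in D$ for all its sections $w,w'$.

**Lemma 4.** *Let $J$ be a positive frame and let $D$ be flat and $J$-invariant near $p$. Then $D(p)$ is a subalgebra, and $J$ restricts to a positive frame of type $D(p)$ on a neighborhood of $p$ in $p+D(p)$. Every cycle of the restriction is a cycle of $J$.*

*Proof.* The distribution is involutive and its leaves have zero second fundamental form. Hence the leaf through $p$ is open in $p+D(p)$. For $v,w\in D(p)$, the fields $Jv$ and $Jw$ are tangent to this leaf. By (1), $J[v,w]\in D(p)$, so $[v,w]\in D(p)$. The other claims follow from (1) and (4). ∎

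Fix a positive frame $J$. Near a point where the number of distinct complex eigenvalues is maximal, the eigenvalues are smooth and have constant multiplicities, and the real ones stay real. On a smaller open set, the ranks of the operators $J-\lambda$ are constant too. Using Lyapunov's equation, we can thus choose an inner product on $\mathfrak g$, a constant $c>0$ and an open ball $\Omega$ such that:

- the above regularity holds on $\Omega$;
- $J$ is defined, and $\langle Jv,v\rangle\ge c|v|^2$, on the closed concentric ball of three times the radius.

For each real eigenvalue $\lambda$, put
$$D_\lambda=\operatorname{im}(J-\lambda),\qquad E_\lambda=D_\lambda^\perp=\ker(J^T-\lambda).$$
Let $F_\lambda$ be the generalized eigenspace and $\Pi_\lambda$ the spectral projection onto it. Then $\ker\Pi_\lambda\subset D_\lambda$. The transpose $\Pi_\lambda^T$ is the identity on $E_\lambda$ and vanishes on $E_\mu$ for $\mu\ne\lambda$. Let $F_{\rm c}$ be the real invariant subspace belonging to all the nonreal eigenvalues.

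For $\nu\in E_\lambda(y)$, $u\in\mathfrak g$ and a section $w$ of $D_\lambda$, put $b_\nu(u,w)=\langle\nu,\partial_uw(y)\rangle$. Since $\nu\perp D_\lambda(y)$, this depends on $w$ only through $w(y)$. Writing $Jw=(J-\lambda)w+\lambda w$ in (1), and likewise for $v$, gives
$$\lambda\langle\nu,[v,w]\rangle=b_\nu\big(Jv,(J-\lambda)w\big)-b_\nu\big(Jw,(J-\lambda)v\big)\qquad(v,w\in\nu^\perp).\tag{5}$$

For a convex set $C$, let $T_yC$ be the closure of $\mathbb R_+(C-y)$.

**Definition 5.** A *body* is a convex set $C\subset\Omega$, closed in $\Omega$ and with nonempty interior, such that $J(y)T_yC\subset T_yC$ for all $y\in C$. A *drift* is a smooth vector field $X$ on an open subset of $\Omega$ such that $X(y)\in T_yC$ for every body $C$ and every $y\in C$ in its domain.

By Nagumo's theorem, the forward flow $\varphi^X_t$ of a drift preserves every body.

Let $L(y)$ be the span of the values at $y$ of all drifts defined near $y$. Its dimension is lower semicontinuous, so it is maximal on some open ball $W\subset\Omega$. On $W$, the distribution $L$ is smooth and locally spanned by drifts.

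**Lemma 6.** *On $W$, the distribution $L$ is flat and $J$-invariant.*

*Proof.* If $X$ is a drift, so is $JX$. Let $X,X'$ be drifts near $y\in W$. For small $s,t\ge0$, the field
$$y'\mapsto\varphi^{X'}_s\big(\varphi^X_t(y')\big)-y'$$
is a drift near $y$, because $C-y'\subset T_{y'}C$. Its value at $y$ lies in $L(y)$. Differentiating in $s$ and $t$ at zero gives $\partial_XX'(y)\in L(y)$. ∎

In particular, $L(y)$ is a subalgebra, and it is the direct sum of its intersections with the $F_\lambda$ and $F_{\rm c}$. These intersections have constant dimension on $W$, being ranges of continuous projections of $L$.

**Lemma 7.** *If $L(p)=\mathfrak g$ at some point $p$, then $J$ has a cycle.*

*Proof.* Take drifts $X_1,\dots,X_d$ that are independent at $p$. For small $\varepsilon$, the points
$$\varphi^{X_d}_{t_d}\circ\dots\circ\varphi^{X_1}_{t_1}(p),\qquad 0<t_k<\varepsilon,$$
form an open set $O$. It lies in every body containing $p$. Put $s_0=p$ and choose $s_1,\dots,s_d\in O$ so that $s_0,\dots,s_d$ are affinely independent.

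*Step 1: points surrounding $s_1,\dots,s_d$.* For $x,z\in\Omega$, let $P_\tau(x,z)$ be the value at time $\tau$ of the solution of $\dot y=J(y)(z-y)$ starting at $x$. By the choice of $\Omega$, this solution stays in the tripled ball, and
$$|P_\tau(x,z)-z|\le e^{-c\tau}|x-z|.\tag{6}$$
Let $Z$ be the smallest set containing $s_0,\dots,s_d$ that is closed under two operations: taking a midpoint, and taking $P_\tau(x,z)$ with $\tau>0$ when this point lies in $\Omega$.

The closure $C$ of $Z$ in $\Omega$ is convex and has nonempty interior. For $x,z\in C$ and small $\tau$, continuity gives $P_\tau(x,z)\in C$. Thus $J(x)(z-x)\in T_xC$, and $C$ is a body. It follows that $O\subset C$, so $s_1,\dots,s_d$ are interior points of $C$.

Since $Z$ is dense in $C$, there is a finite list $z_1,\dots,z_m\in Z$ whose convex hull contains $s_1,\dots,s_d$ in its interior. After enlarging the list, each $z_r$ is obtained by one operation from the $s_k$ and earlier entries.

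*Step 2: agents that reach these points.* Place agents $0,\dots,d$ at $s_0,\dots,s_d$, and introduce one auxiliary agent for each $z_r$. The auxiliary agents move one at a time, in order, with unit weights. While one moves, all other agents listen to nobody.

- If $z_r$ is a midpoint, its agent listens for a time $\tau^*$ to the agents representing the two points.
- If $z_r=P_\tau(x,z)$, its agent listens to the agent representing $x$ for a time $\tau^*$, and then to the agent representing $z$ for a time $\tau$.

Let $\mathcal K$ be a product of small closed balls in $\Omega$ centered at the $z_r$. Choose them so that the convex hull of every configuration in $\mathcal K$ has $s_1,\dots,s_d$ in its interior.

By (6) and induction on $r$, the final positions tend to $(z_r)$ as $\tau^*\to\infty$, uniformly over initial positions in $\mathcal K$. For large $\tau^*$, the schedule therefore maps $\mathcal K$ continuously into itself. Brouwer's theorem gives a fixed point $(z'_r)$.

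*Step 3: connectivity.* For $k\ge1$, the point $s_k$ is interior to the convex hull of $s_0,z_1',\dots,z_m'$. It is therefore a convex combination of all these points with strictly positive coefficients. Use these coefficients as the weights of agent $k$.

Append a time interval in which agents $1,\dots,d$ listen to agent $0$ and to all auxiliary agents, and nobody else listens. Their inputs vanish, so nobody moves.

Repeating the whole schedule gives a periodic solution in which agents $0,\dots,d$ stay at distinct points. In the union graph over one period, every agent has a path to agent $0$. ∎

It remains to produce enough drifts. They come from the curvature of the $D_\lambda$.

**Lemma 8.** *The following holds on $W$, with $\lambda$ ranging over the real eigenvalues.*

1. *$F_{\rm c}\subset\bigcap_\lambda D_\lambda\subset L$, and $L^\perp=\bigoplus_\lambda(E_\lambda\cap L^\perp)$.*
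2. *$\Pi_\lambda\partial_ww'\in L$ for all sections $w,w'$ of $D_\lambda$. In particular, $D_\lambda$ is flat if $L\cap F_\lambda=0$.*
3. *Suppose $\mathfrak g$ has no subalgebra of codimension one. If $D_\lambda$ is flat, then $F_\lambda\subset L$. Consequently $L\cap F_\lambda\ne0$ for every $\lambda$.*

*Proof.* Call a boundary point $y\in\Omega$ of a body *regular* if it has a unique outer unit normal $\nu$, and the outer unit normals at nearby boundary points $y'$ satisfy
$$\nu'=\nu+S(y'-y)+o(|y'-y|)$$
with $S$ symmetric and positive semidefinite. By Alexandrov's theorem [14, Theorem 14.25], almost every boundary point is regular. The normal cone at any boundary point is generated by limits of normals at regular points [15, Theorems 25.5 and 25.6]. Hence a smooth field $X$ is a drift if $\langle\nu,X\rangle\le0$ at all regular points, of all bodies, in its domain.

At a regular point, $J T_yC\subset T_yC$ shows that $J^T\nu$ lies in the normal cone. Thus $\nu\in E_\lambda(y)$ for a real eigenvalue $\lambda$. By continuity, the normals at nearby regular points belong to the same $E_\lambda$.

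(1) By the preceding paragraph, every section of $\bigcap D_\lambda=(\bigoplus E_\lambda)^\perp$ is a drift. This space contains $F_{\rm c}$. Hence $L^\perp\subset\bigoplus E_\lambda$, and $L^\perp$ splits because it is $J^T$-invariant.

(2) Let $y$ be regular with $\nu\in E_\lambda(y)$, and let $w$ be a section of $D_\lambda$. At nearby regular points, $\langle\nu',w(y')\rangle=0$. These points are dense in the boundary, so they approach $y$ from every tangent direction. Differentiation gives
$$b_\nu(u,w)=-\langle Su,w\rangle\qquad(u\perp\nu).\tag{7}$$
Consequently
$$\langle\nu,\Pi_\lambda\partial_ww\rangle\le0,\qquad \langle\nu,\Pi_\lambda(\partial_ww'-\partial_{w'}w)\rangle=0.$$
Both expressions vanish for normals in $E_\mu$ with $\mu\ne\lambda$. So both fields are drifts, and polarization gives $\Pi_\lambda\partial_ww'\in L$. The last claim follows from $\ker\Pi_\lambda\subset D_\lambda$.

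(3) Let $D_\lambda$ be flat, and suppose a regular point in $W$ has normal $\nu\in E_\lambda$. By (7), $\langle Sw,w\rangle=0$ for $w\in D_\lambda$. Since $S$ is semidefinite, $Sw=0$. Then (7) and (5) show that $\nu^\perp$ is a subalgebra, which is excluded.

No such point exists, so every section of $F_\lambda$ over $W$ is a drift. The last claim follows from this and part (2). ∎

### 4.2 Rotations

**Proposition 9.** *Every positive frame of type $\mathfrak{so}(3)$ has a cycle.*

*Proof.* Otherwise, Lemmas 4, 6 and 7 show that $L$ is a proper subalgebra on $W$, so $\dim L\le1$. A real $3\times3$ matrix has a real eigenvalue, and by Lemma 8(3) there is only one, say $\lambda$.

Lemma 8(1) gives $D_\lambda\subset L$. Thus $D_\lambda$ is $0$ or $L$, and it is flat in either case. By Lemma 8(3), $F_\lambda\subset L$. Hence $\mathfrak g=F_\lambda+D_\lambda\subset L$, a contradiction. ∎

### 4.3 Euclidean transformations

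**Proposition 10.** *If a positive frame of type $\mathfrak{se}(3)$ has no cycle, then $J\mathfrak t\subset\mathfrak t$ on a nonempty open set.*

*Proof.* Again $L$ is a proper subalgebra on $W$. Shrink $W$ so that $\dim\operatorname{rot}L$ is constant.

If $\operatorname{rot}L=\mathbb R^3$, then $L\cap\mathfrak t$ is invariant under all rotations and differs from $\mathfrak t$. So it is zero, and $L\cong\mathfrak{so}(3)$. Lemma 4 and Proposition 9 then give a cycle. We may therefore assume $\dim\operatorname{rot}L\le1$.

*Step 1: two bracket relations.* Let $\alpha,\beta$ range over the real eigenvalues and the symbol ${\rm c}$. We claim that
$$[F_\alpha,F_\beta]\subset F_\alpha+F_\beta+L.\tag{8}$$
For $\nu\in E_\lambda\cap L^\perp$, Lemma 8(2) shows that $b_\nu$ vanishes on $D_\lambda\times D_\lambda$. By (5), $\nu\perp[D_\lambda,D_\lambda]$. The orthogonal complement of the right side of (8) is spanned by such $\nu$ with $\lambda\ne\alpha,\beta$. For these $\lambda$ we have $F_\alpha,F_\beta\subset D_\lambda$, which proves (8).

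Next we claim that, for each real $\lambda$,
$$[l,F_\lambda+L]\subset L\quad\text{for some nonzero } l\in L\cap F_\lambda.\tag{9}$$
If $J=\lambda$ on $F_\lambda$, take any nonzero $l\in L\cap F_\lambda$, which exists by Lemma 8(3). Otherwise take a nonzero $l\in\ker(J-\lambda)\cap D_\lambda$. This vector lies in every $D_\mu$, and hence in $L$.

Let $\nu\in E_\lambda\cap L^\perp$ and $w\in F_\lambda\cap\nu^\perp$, and apply (5) with $v=l$. The second term vanishes because $(J-\lambda)l=0$. The first vanishes because either $(J-\lambda)w=0$ or $Jl\in D_\lambda$. Hence $\langle\nu,[l,w]\rangle=0$.

By (8), $\operatorname{ad}_l$ acts on $(F_\lambda+L)/L$. By Lemma 8(1), every linear functional on this quotient is given by some $\nu\in E_\lambda\cap L^\perp$. So $\operatorname{ad}_l$ preserves every hyperplane of the quotient, and acts on it as a real scalar. The spectrum of $\operatorname{ad}_l$ is imaginary, so the scalar is zero. This proves (9).

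*Step 2: $L$ contains $\mathfrak t$.* Consider a point where $L\ne\mathfrak t$. We first find a real $\lambda$ with
$$\operatorname{rot}(F_\lambda+L)=\mathbb R^3.\tag{10}$$

Suppose $\operatorname{rot}L=0$. Then $\dim L\le2$, so Lemma 8(3) allows at most two real eigenvalues. The spaces $\operatorname{rot}F_\lambda$ span $\mathbb R^3$, and they are subalgebras by (8). One has dimension at least two, and thus equals $\mathbb R^3$.

Suppose instead that $\operatorname{rot}L=\mathbb Re$ with $e\neq0$. Choose $\alpha$ with $e\in\operatorname{rot}(L\cap F_\alpha)$. If $\operatorname{rot}F_\alpha\not\subset\mathbb Re$, put $\lambda=\alpha$. Otherwise take any $\lambda$ with $\operatorname{rot}F_\lambda\not\subset\mathbb Re$. In both cases $\lambda$ is real, since $F_{\rm c}\subset L$. By (8), the space $\operatorname{rot}F_\lambda+\mathbb Re$ is invariant under $\omega\mapsto e\times\omega$. It strictly contains $\mathbb Re$, so it equals $\mathbb R^3$.

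Now take $l$ as in (9). By (10), $(\operatorname{rot}l)\times\mathbb R^3\subset\operatorname{rot}L$, which forces $\operatorname{rot}l=0$. Thus $l=(0,x)$ with $x\ne0$. By (9) and (10), $L$ also contains $(0,\omega\times x)$ for every $\omega$. Hence $\mathfrak t\subset L$, and (10) gives $F_\lambda+L=\mathfrak g$.

*Step 3: invariance of $\mathfrak t$.* If $\operatorname{rot}L=0$, then $L=\mathfrak t$ on $W$, and Lemma 6 finishes the proof.

Otherwise $L=\operatorname{rot}^{-1}(\mathbb Re)$, with $e$ depending on the point, and $F_\lambda+L=\mathfrak g$. The same $\lambda$ serves throughout $W$, since $\dim(L\cap F_\lambda)$ is constant. Lemma 8(1) gives $L^\perp\subset E_\lambda$, that is, $D_\lambda\subset L$.

Fix $y\in W$, a nonzero $\nu\in L(y)^\perp$, and $w\in\nu^\perp\setminus L(y)$. For a section $l$ of $L$, put $\chi(l)=\langle\nu,\partial_{Jw}l(y)\rangle$. This depends only on $l(y)$. It vanishes on $\mathfrak t$, whose elements are constant sections of $L$.

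For $v=l\in L(y)$, the first term on the right of (5) vanishes because $L$ is flat. Thus
$$\lambda\langle\nu,[l,w]\rangle=-\chi\big((J-\lambda)l\big).$$
Since $\nu^\perp=\operatorname{rot}^{-1}\operatorname{span}(e,\operatorname{rot}w)$, the left side vanishes exactly when $l\in\mathfrak t$. Hence $\chi\neq0$, so $\ker\chi=\mathfrak t$. Taking $l\in\mathfrak t$ now gives $(J-\lambda)\mathfrak t\subset\mathfrak t$. ∎

*Proof of Theorem 2.* If $J$ has an eigenvalue with nonpositive real part at every point of $f(U_0)$, use Lemma 3. Otherwise shrink $U_0$ so that $J$ is a positive frame on $f(U_0)$. For $SO(3)$, Proposition 9 proves both statements.

For $SE(3)$, we are done if this frame has a cycle. If it has none, Proposition 10 gives a product of balls $B\times B'\subset U_0$ on which
$$\operatorname{rot}f(R,T)=f_0(R)\tag{11}$$
for an analytic map $f_0$. The Jacobian of $f_0$ is the map induced by $J$ on $\mathfrak g/\mathfrak t$. After shrinking $B$, the map $f_0$ is therefore a local representation of $SO(3)$ whose Jacobian is a positive frame. Proposition 9 gives a network and a cycle $(R_i(t))$ in $B$.

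Let $U'$ be the component of $U\cap(B\times\mathbb R^3)$ containing $B\times B'$. By analyticity, (11) holds on all of $U'$. Start the same network at $(R_i(0),T_0)$ with $T_0\in B'$.

While the states are in $U'$, their rotations equal $R_i(t)$, and so stay in a compact subset of $B$. The boundary of $U'$ in $U$ lies over $\partial B$, so the states cannot leave $U'$ while they remain in $U$. Thus either the solution ceases to exist in $U^n$, or its rotations follow the cycle forever. In neither case is consensus reached. ∎

**Remark 11.** The formation laws of [1] are consensus laws in the variables $g_i(g_i^*)^{-1}$, where the $g_i^*$ describe the desired formation. Theorem 2 therefore applies to the formation version of (3) as well.

### 4.4 Illustrative example

For $f(R)=\gamma(\theta)u$, the eigenvalues of $J$ are
$$\gamma'(\theta)\qquad\text{and}\qquad\frac{\gamma(\theta)}{2\sin(\theta/2)}\,e^{\pm \mathrm i\theta/2}.$$
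Theorem 2(2) thus applies to every representation of $SO(3)$ in [1]. One might attribute the failure to the nonreal pair, which acts like the misalignment in [8].

That pair can be removed. Take $f(R)=\operatorname{diag}(1,2,3)\,\theta u$. On a neighborhood of $I$, the Jacobian has three distinct positive eigenvalues. At every consensus state in this neighborhood, the linearization of (4) splits into three copies of (2) with different gains. It converges exponentially for every uniformly quasi-strongly connected network. Nevertheless, every open subset of the neighborhood contains a cycle.

## 5 Results for general Lie groups

**Theorem 12.** *For a simply connected Lie group $G$, the following are equivalent.*

1. *$G$ has a synchronizing representation whose Jacobian has $d$ distinct complex eigenvalues at some point.*
2. *The quotient of $\mathfrak g$ by its solvable radical is isomorphic to $\mathfrak{sl}(2,\mathbb R)^k$ for some $k\ge0$.*

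*The implication from (1) to (2) holds without simple connectivity.*

In dimension three, no assumption on the eigenvalues is needed.

**Corollary 13.** *A three-dimensional simply connected Lie group has a synchronizing representation if and only if it is not $SU(2)$.*

Under strong connectivity there is no obstruction. The next result extends the norm argument of [1,2].

**Proposition 14.** *Every connected Lie group has a local representation such that, for every uniformly strongly connected network, every solution starting in $U^n$ reaches consensus.*

*Proof of Theorem 12.* Assume (1). By Lemma 3, $J$ is a positive frame on $f(U_0)$, and it has no cycle there. The discriminant of its characteristic polynomial is analytic and not identically zero. We may therefore shrink $U_0$ so that the eigenvalues are distinct everywhere.

By Lemma 7, $L\ne\mathfrak g$. Since $F_{\rm c}\subset L$, one of the lines $F_\lambda$ satisfies $L\cap F_\lambda=0$ on $W$. By Lemma 8(2), the hyperplane field $D_\lambda$ is flat.

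Lemma 4 gives a subalgebra of codimension one, and a positive frame of that type with distinct eigenvalues and no cycle. Repeating the argument gives subalgebras
$$0=\mathfrak g_0\subset\mathfrak g_1\subset\dots\subset\mathfrak g_d=\mathfrak g,\qquad\dim\mathfrak g_j=j.$$
Intersect this chain with a simple ideal $\mathfrak s$ of a Levi subalgebra. The dimensions increase by at most one at each step, so $\mathfrak s$ has a subalgebra of codimension one. By a theorem going back to Lie, the only real simple Lie algebra with such a subalgebra is $\mathfrak{sl}(2,\mathbb R)$; see [16]. This proves (2).

Assume (2). We construct, by induction on $d$, a representation with distinct eigenvalues at $f(I)$ and the following property. For every uniformly quasi-strongly connected network and every initial state in $U^n$, the agents converge exponentially to a common point of $U$.

*Semisimple case.* Let $\mathfrak g=\mathfrak{sl}(2,\mathbb R)^k$, including the trivial case $k=0$. Regard each factor as the algebra of quadratic vector fields on the line. Evaluation at three points, in each factor, gives a basis $\eta_1,\dots,\eta_d$ of $\mathfrak g^*$ whose kernels are subalgebras.

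By Frobenius' theorem, there are analytic functions $z_r$ near $I$ with
$$dz_r(gv)=\rho_r(g)\eta_r(v),\qquad\rho_r>0.$$
Scale them so that the numbers $\rho_r(I)$ are distinct. Define $f$ by $\eta_r\circ f=z_r$, and let $U$ be the preimage of a small open box around $f(I)$.

Then $J$ is diagonal with entries $\rho_r$. Each coordinate obeys (2) with $c_{ij}=\rho_r(g_i)a_{ij}$. It stays between its initial extreme values and converges exponentially.

*Induction step.* If the radical is nonzero, $\mathfrak g$ has a nonzero abelian ideal $\mathfrak a$. Since $G$ is simply connected, $A=\exp\mathfrak a$ is closed, both $A$ and $\bar G=G/A$ are simply connected, and there is a global analytic section $\sigma:\bar G\to G$ [17, Theorem 3.18.2]. Every $g$ can therefore be written uniquely as $\sigma(\bar g)\exp x$ with $x\in\mathfrak a$.

Fix a linear splitting $\mathfrak g=\bar{\mathfrak g}\oplus\mathfrak a$. Let $\bar f$, defined on $\bar U$, be the representation of $\bar G$ given by induction. Over $\bar U$, put
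$$f(g)=\big(\bar f(\bar g),Kx\big),$$
where $K$ is positive and diagonal in some basis of $\mathfrak a$. The Jacobian is block triangular with diagonal blocks $\bar J$ and $K$. So $K$ can be chosen to make the eigenvalues at $f(I)$ distinct.

The $\bar g_i$ obey the law given by $\bar f$, and converge exponentially to a point of $\bar U$. Hence $\zeta_i=\sigma(\bar g_i)^{-1}\frac d{dt}\sigma(\bar g_i)$ decays exponentially. Since $\mathfrak a$ is an abelian ideal, $\xi_i=\zeta_i-[x_i,\zeta_i]+\dot x_i$. Thus, for some $M,\kappa>0$,
$$\dot x_i=K\sum_{j\in\mathcal N_i(t)}a_{ij}(x_j-x_i)+r_i,\qquad|r_i|\le Me^{-\kappa t}(1+|x_i|).$$
Without $r_i$, each coordinate obeys (2) and has stochastic transition matrices. Grönwall's inequality shows that the $x_i$ are bounded, so the $r_i$ decay exponentially. By variation of constants, so do the differences $x_i-x_j$, and then so do the $\dot x_i$. This completes the induction. ∎

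*Proof of Corollary 13.* A three-dimensional real Lie algebra is solvable, or is $\mathfrak{sl}(2,\mathbb R)$, or is $\mathfrak{so}(3)$. Theorem 12 covers the first two cases. Lemma 3 and Proposition 9 cover the third. ∎

*Proof of Proposition 14.* Fix a left-invariant Riemannian metric, with exponential map $\operatorname{Exp}$ at $I$. On a ball $U$ around $I$ of radius less than the injectivity radius, put
$$f(g)=-\operatorname{Exp}^{-1}(g^{-1}).$$
By left invariance, $|f(g)|=\operatorname{dist}(I,g)$, and the gradient of $\frac12\operatorname{dist}(I,\cdot)^2$ at $g$ is $gf(g)$. Therefore
$$\frac d{dt}|y_i|^2=2\langle y_i,\xi_i\rangle=\sum_{j\in\mathcal N_i(t)}a_{ij}\big(|y_j|^2-|y_i|^2\big)-q_i,\tag{12}$$
where $q_i=\sum_{j\in\mathcal N_i(t)}a_{ij}|y_j-y_i|^2$. So $\max_i|y_i|$ does not increase, and the solution stays in a compact subset of $U^n$.

By variation of constants and Section 2.3,
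$$0\le|y_1(t)|^2\le\max_j|y_j(0)|^2-\delta\int_0^{t-\Delta}\sum_iq_i\,ds.$$
Thus all $q_i$ are integrable. Since $|\dot y_i|^2$ is bounded by a constant times $q_i$, the displacement of each agent over intervals of fixed length tends to zero.

Each edge of the union graph over $[t,t+T^\sigma)$ is present for a time at least $\tau_D$ within $[t-\tau_D,t+T^\sigma+\tau_D)$. Integrability of the $q_i$ now shows that the largest difference $|y_j(t)-y_i(t)|$ over these edges tends to zero. The union graph is strongly connected, so consensus is reached. ∎

### 5.1 Illustrative example

Consider the representation $f(R,T)=(\operatorname{Log}R,\ R^TT)$ on all poses with rotation angle less than $\pi$.

On $SE(2)$, the angles obey (2). The vectors $x_i=R_i^TT_i$ obey $\dot x_i=v_i-\widehat\omega_ix_i$, where $\omega_i$ and $v_i$ are the angular and linear body velocities. Since $\omega_i$ decays exponentially, the induction step above shows that $f$ is synchronizing on its whole domain.

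On $SE(3)$, identity (12) holds separately for the rotational and translational parts. The solution stays in a compact subset of the domain, and the proof of Proposition 14 applies. Consensus is therefore reached from almost all initial poses for every uniformly strongly connected network. By Theorem 2, this conclusion does not extend to all uniformly quasi-strongly connected networks on any open set.

## Conclusions

On $SO(3)$ and $SE(3)$, the strong connectivity assumption for the absolute law cannot be weakened to quasi-strong connectivity by choosing another analytic representation or a smaller network-independent set of initial states. A design meant for all such networks must leave the form (3), for instance by using relative states or by inverting the Jacobian. For simply connected groups, and representations with distinct eigenvalues at some point, the Levi factor decides whether a synchronizing representation exists.

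Two questions remain open. The construction in Lemma 7 gives no bound on the number of agents needed for failure. We also do not know whether the eigenvalue assumption in Theorem 12 can be removed for all groups.
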